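# Limits of Discovering Information Communities from Content

Claude

*Autonomous unpublished manuscript*

## Abstract

In Marbach's model of information communities, agents on a circle form communities to produce and consume content. In the equilibria that Marbach constructs, each community has a core of topics that no other community produces, and he asks whether this can be used to discover communities. We determine how far this idea extends. Communities with equal audience sizes can share a topic only through a common producer. However, for every $N$ there is an instance of the model with an equilibrium in which $N$ communities of almost equal audience size have identical topic distributions.

We then consider an observer who sees the authors and noisy topics of content items. The observer must decide whether each of Marbach's short intervals is one community, or two communities whose audiences consist of at most $m$ pieces in total. For Gaussian interests, the number of items needed is $m^{\Theta(m)}$. For every interest function that is analytic in the signed distance, it is at least exponential for infinitely many $m$. If interest has nonzero slope at distance zero and the intervals are sufficiently short, $O(m^4)$ items suffice. All hard instances are exact Nash equilibria.

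## 1 Introduction

It is often easier to observe what the members of a network write than to observe who reads it. It is therefore natural to ask whether content alone reveals the communities of a network.

Marbach [1] gives a reason to hope that it does. In his model, agents choose communities, and producers also choose topics. He constructs Nash equilibria in which the communities are intervals of equal length. Producers shift their topics toward the middle of their interval, so each topic has at most one producer and different communities produce disjoint sets of topics. He suggests that this *core content* could be used to discover communities, and leaves open whether and how this can be done [1, Section 6.6].

An observer does not know in advance which equilibrium is being played. To answer the question, we therefore have to study the other equilibria of the same model. We obtain three results.

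First, equal audience size is enough to guarantee that each topic has at most one producer, whatever the shape of the communities. Approximate equality is not enough. For suitable interest and ability functions, arbitrarily many communities of nearly equal size have exactly the same topic distribution.

Second, communities can be invisible. If interest decays like a cosine, each short interval can be divided into any number of communities without changing the topic of a single producer.

Third, we bound the amount of data needed to detect that each interval has split into two communities. This is our main result. It is polynomial in the number of audience pieces if the interest function has a corner at zero and the intervals are short enough. It is not polynomial for any interest function that is analytic in the signed distance. For Gaussian interests we determine its logarithm up to a constant factor.

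Section 2 reviews earlier work. Sections 3 and 4 give the model, Section 5 states the results, and the appendices contain the proofs.

## 2 Related Work

The closest work is [1], whose Propositions 3 and 6 establish unique producers and core content for equal intervals. Later papers study equilibria that exclude some agents [2], discrete populations [3], and stability [4]. They also work with interval communities. We are not aware of earlier bounds for discovering the communities of this model from content.

Several of our ideas have precedents.

- Ambrus and Argenziano [5] show that asymmetric platforms can coexist in a two-sided market, with each platform larger on a different side. The communities in our Propositions 2 and 3 are asymmetric in a similar way.
- Matching moments is a standard route to lower bounds for Gaussian mixtures; see Moitra and Valiant [6]. The additional difficulty here is that the hard instance must be an equilibrium, and an arbitrary moment-matching partition need not be one.
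- To overcome this, we combine an iteration with the Borsuk–Ulam theorem. This device comes from the theory of $n$-widths, in particular from Buslaev and Tikhomirov [7]. We apply it to smoothed best responses.

We also use the Hobby–Rice theorem [8]. Lemma 5 is a standard estimate of Remez type, proved here for completeness.

## 3 Content Production and Consumption

We use the model of [1]. Topics are points of a circle of length $2L$ with distance $d$. Consumers and producers are identified with their centers of interest, and both have density one. Consumer $y$ likes topic $x$ with probability $f(d(x,y))$. An item on topic $x$ by producer $z$ is relevant with probability $g(d(z,x))$. Reading an item costs $c$.

**Assumption 1.** The function $f:[0,L]\to[0,1]$ is $C^2$ and strictly decreasing, with $f''<0$ on some interval $[0,b]$, $b>0$. The function $g:[0,L]\to[0,1]$ is continuous and non-increasing, and is $C^2$ with $g''<0$ on its support. Moreover, $g'(0)=0$ and $0<c<f(0)g(0)$.

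These are the assumptions of [1] in the form used in its proofs. They are in force throughout. We write $F(t)=f(|t|)$ and $G(t)=g(|t|)$.

## 4 Community Structure and Nash Equilibrium

Consumer $y$ gives attention $\alpha_C(y)$ to community $C$. Producer $z$ produces in $C$ according to a measure $\beta_C(dx|z)$. Each agent has a total budget of one. Other budgets only rescale the utilities.

The *audience size* and the *demand* of $C$ are
$$|\alpha_C|=\int\alpha_C(y)\,dy,\qquad P_C(x)=\int\alpha_C(y)f(d(x,y))\,dy .$$
A consumer's options are the communities $C$, and a producer's options are the pairs $(C,x)$. Their payoffs per unit of budget are
$$u_C(y)=\iint\big[g(d(z,x))f(d(x,y))-c\big]\,\beta_C(dx|z)\,dz,$$
$$v_C(z,x)=g(d(z,x))P_C(x)-c|\alpha_C| .$$

A *best option* is one whose payoff is maximal and non-negative. In a *Nash equilibrium*, every agent uses only best options, and spends its whole budget if their payoff is positive. An equilibrium is *covering* if all agents participate. We call it *strict* if all but finitely many agents have a unique best option.

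Divide the circle into $K\ge2$ *cells* of length $2h$, where $h=L/K$, and let $I=[-h,h]$. Each endpoint is assigned to one of its two cells. The cells are *short* if
$$2h<\min\{b,L\}\qquad\text{and}\qquad k_0:=f(2h)g(2h)-c>0 .$$
This holds for all large $K$.

For short cells, making each cell one community gives the equilibrium constructed in [1]. We call it the *baseline*. In it, producer $z\in I$ produces the topic
$$x^*(z)=\arg\max_{x\in I}G(z-x)P_0(x),\qquad P_0=F*1_I .$$

## 5 Results

### 5.1 Core Content

We first show that the shape of the communities plays no role in the uniqueness of producers.

**Proposition 1.** *In any Nash equilibrium, let $C$ and $C'$ be communities, possibly the same, with $|\alpha_C|=|\alpha_{C'}|>0$. If $(C,x)$ is a best option of producer $z$ and $(C',x)$ is a best option of producer $z'$, then $z=z'$.*

One might expect communities of nearly equal size to have nearly disjoint content. This is false.

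**Proposition 2.** *Let $N,K\ge2$ and $\varepsilon>0$, and put $L=K$ and $c=1/2$. There are functions $f,g$ satisfying Assumption 1, a number $\delta>0$, and a strict covering Nash equilibrium with $N$ communities in each of the $K$ cells, such that*

*(a) in every community of the cell with midpoint $e$, the topics produced are uniformly distributed on $\{x:\delta\le|x-e|\le2\delta\}$;*

*(b) any two audience sizes differ by a factor of at most $1+\varepsilon$.*

Both propositions are proved in Appendix B.

In Proposition 2 no community has any core content. Within a cell, the topic of a random item is independent of its community. For $K=2$, a topic thus carries one bit of information about which of the $2N$ communities produced it. Our function $f$ is concave near zero, as Assumption 1 requires, but it need not be concave across a whole cell.

### 5.2 Invisible Communities

An observer may know the author of each item as well as its topic. Even exact and complete data of this kind can be insufficient.

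**Proposition 3.** *Suppose the cells are short and $f(t)=f(0)\cos\omega t$ on $[0,2h]$. For every $N$ there is a strict covering Nash equilibrium with $N$ communities per cell in which every producer produces the same topic as in the baseline.*

The proof is in Appendix C.

In Propositions 2 and 3 the communities are concentric. Consumers near the middle of a cell form a small audience served by many producers from its edge. Consumers near the edge form a large audience served by a few producers from the middle. These examples also show that equilibrium communities need not be equal intervals, a question raised in [1, Section 7].

### 5.3 Sample Complexity of Discovering Communities

The cosine is a special function, so we now consider others. Fix short cells.

A *split* is a Nash equilibrium in which every cell contains a translate of the same two communities, and the agents of the cell spend their budgets in these two. Their audiences must partition the cell into two sets of positive measure. A producer who is indifferent may work in both. The split has *at most $m$ pieces* if the cell can be cut into at most $m$ intervals, the interior of each lying in one audience.

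The observer knows $f,g,c$ and the cells, and sees $n$ independent items. For each item it sees the author $z$, which is uniformly distributed, and the topic $x$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Both $z$ and $x$ are measured from the midpoint of the author's cell.

Let $n(m)$ be the least $n$ for which some test distinguishes the baseline from all splits with at most $m$ pieces, with error probability at most $1/3$ in every case. If there is no such $n$, put $n(m)=\infty$.

**Proposition 4.** *Suppose the cells are short. The following hold with constants $\gamma,\Gamma>0$ that depend only on $f,g,c,h,\sigma$.*

*(a) If $f'(0)<0$ and $h$ is sufficiently small, then $n(m)\le\Gamma m^4$ for all $m\ge2$.*

*(b) If $F$ is real analytic on a neighborhood of $[-2h,2h]$, then $n(m)\ge e^{\gamma m}$ for infinitely many $m$.*

*(c) If $f(t)=e^{-t^2}$, then for all sufficiently large $m$,*
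$$m^{\gamma m}\le n(m)\le m^{\Gamma m}.$$

The lower bounds are proved in Appendix D and the upper bounds in Appendix E.

### 5.4 Discussion

Assumption 1 allows both $f'(0)<0$ and $f'(0)=0$, and the propositions of [1] do not distinguish the two cases. For discovery the difference matters. If $F$ has a corner, the curvature of the demand at $x$ records whether consumer $x$ belongs to the community, and producers respond to this. If $F$ is analytic, two finely interleaved audiences can generate almost the same demand.

The lower bounds do not come from tiny communities. In every split, both audiences have size at least $k_0h$, independently of $m$. Nor do the bounds depend on computational limits. They apply to any method that determines from these observations whether there are $K$ communities or $2K$.

Both upper bounds use one simple test, which measures the mean squared deviation of the observed topics from $x^*(z)$.

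## 6 Conclusions

Core content identifies the communities of the baseline, but it does not do so in general. Equilibrium communities can share all their topics, they can leave content exactly unchanged, and with Gaussian interests they can require superexponentially many observations to detect.

We use the equilibrium notion of [1] and make no claim of dynamic stability. It would be interesting to know whether a stability requirement such as that of [4] makes discovery easier. Our upper bounds concern two communities per cell, and we do not know whether Proposition 4(b) holds for all large $m$.

## A Reduction to One Cell

The *local game* is the game with all agents and topics restricted to $I$. A local structure is *even* if each community is invariant, up to null sets, under negating all agents and topics.

**Lemma 1.** *(i) Suppose the audience of $C$ lies in $I$ and $z\in I$. An option $(C,x)$ with $x\notin I$ and positive payoff is strictly worse for $z$ than some $(C,x')$ with $x'\in I$.*

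*(ii) Repeating an even local equilibrium with positive utilities in every cell gives a covering Nash equilibrium. It is strict if the local equilibrium is strict and uses only topics interior to $I$.*

*Proof.* Let $e\ne0$ be the midpoint of another cell. The reflection $\rho(t)=e-t$ maps $I$ onto that cell. Its two fixed points bound a closed half circle $H\supseteq I$, and
$$d(y,\rho x)\ge d(y,x)\qquad(x,y\in H),\tag{1}$$
with strict inequality if both points are interior to $H$.

For (i), write $x=\rho x'$ with $x'\in I$, for a suitable $e$. The point $x'$ is not fixed by $\rho$. By (1), $P_C(x)<P_C(x')$ and $g(d(z,x))\le g(d(z,x'))$.

For (ii), evenness implies that the copy of $C$ in the other cell is $\rho C$. By (1), $u_{\rho C}(y)\le u_C(y)$ for $y\in I$. For $z\in I$ we have
$$v_{\rho C}(z,x)=g(d(z,x))P_C(\rho x)-c|\alpha_C| .$$
This is at most $v_C(z,x)$ if $x\in H$, and at most $v_C(z,\rho x)$ otherwise. Together with (i), this rules out all profitable deviations. For an interior agent, these comparisons are strict whenever the dominating option is a best local option and the topics involved are interior. This gives strictness. ∎

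**Lemma 2.** *Let the cells be short, let $\alpha:I\to[0,1]$ have positive integral, and put $P=F*\alpha$. For each $z\in I$, the function $\log(G(z-x)P(x))$ is strictly concave on $I$ and has an interior maximizer. The baseline map $x^*$ is odd and $C^1$, with $0<(x^*)'<1$ on $I$.*

*Proof.* The function $F$ is positive and concave on $[-2h,2h]$, so $P$ is positive and concave on $I$. Also $P$ is $C^1$ and $(\log G)''<0$. The derivative of $\log(G(z-x)P(x))$ is positive at $-h$ and negative at $h$.

Next, $P_0''(x)=f'(h-x)+f'(h+x)<0$. The implicit function theorem gives
$$(x^*)'(z)=\frac{(\log G)''(z-x^*)}{(\log G)''(z-x^*)+(\log P_0)''(x^*)}\in(0,1).$$
Oddness follows from uniqueness. ∎

Appendices B and C use *ring structures*. Given
$$0=y_0<\dots<y_N=h,\qquad h=w_0>\dots>w_N=0,$$
community $j$ has consumers and producers
$$A_j=\{y_{j-1}\le|y|\le y_j\},\qquad B_j=\{w_j\le|z|\le w_{j-1}\}.$$
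Shared endpoints are assigned to either side. Put $V_j(z)=\max_{x\in I}v_j(z,x)$. Suppose that for all $j<N$,
$$\operatorname{sign}(u_j-u_{j+1})(y)=\operatorname{sign}(y_j-|y|),\qquad \operatorname{sign}(V_j-V_{j+1})(z)=\operatorname{sign}(|z|-w_j).\tag{2}$$
Chaining these comparisons shows that every agent prefers its own community, and strictly so except at the shared endpoints.

## B Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

Both $g(d(z,x))$ and $g(d(z',x))$ are positive, since the payoffs are non-negative. As the audience sizes agree, the choice of $z$ gives $P_C(x)\ge P_{C'}(x)$, and the choice of $z'$ gives the reverse. Hence $(C,x)$ is a best option for both producers.

The function $P_C$ is positive and $C^1$. The topic $x$ is not antipodal to $z$, since at that point the derivative of $g(d(z,\cdot))P_C$ would jump upward. The same holds for $z'$. The first-order conditions now give
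$$(\log G)'(x-z)=-(\log P_C)'(x)=(\log G)'(x-z'),$$
where differences are taken in $(-L,L)$. Since $(\log G)'$ is strictly decreasing on $\{G>0\}$, we get $z=z'$. ∎

### B.2 Proof of Proposition 2

We prescribe the topics, find demand functions that make them optimal, and then build $f$ to generate these demands.

Here $h=1$ and $c=1/2$. Let $F_0(t)=1-\theta t^2$, where $\theta>0$ satisfies $\theta L^2\le1/4$ and $(1-2\theta)^{-1}\le1+\varepsilon$. Let $G(t)=1-\delta t^2$. All asymptotic notation refers to $\delta\to0$ with everything else fixed.

**Step 1: the communities.** Choose the $y_j$ so that $\int_{A_j}(F_0-c)$ is independent of $j$. Put $a_j=|A_j|$ and $p_j=\int_{A_j}F_0$. Then $p_j-ca_j$ is constant, and both $a_j$ and $p_j$ are strictly increasing. Moreover $a_N/a_1\le(1-2\theta)^{-1}$, which gives (b).

Put $w_{j-1}-w_j=(1+\delta\ell_j)/N$, where $\sum_j\ell_j=0$ and
$$\ell_j-\ell_{j+1}=\frac{2(N-j)}{N^2}\cdot\frac{F_0(y_j)}{F_0(y_j)-c}\qquad(j<N).\tag{3}$$
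For $x\in[\delta,2\delta]$, let the producer $\pm Z_j(x)$ produce topic $\pm x$ in community $j$, where
$$Z_j(x)=w_j+(w_{j-1}-w_j)(x/\delta-1).$$
Since $Z_j$ is affine, this gives (a).

**Step 2: the demands.** Define $\hat P_j$ near $[\delta,2\delta]$ by the first-order condition
$$\hat P_j'(x)/\hat P_j(x)=(G'/G)(Z_j(x)-x).\tag{4}$$
Fix the multiplicative constants successively by $\hat P_1(\delta)=p_1$ and
$$G(w_j-\delta)\hat P_j(\delta)-ca_j=G(w_j-2\delta)\hat P_{j+1}(2\delta)-ca_{j+1}.\tag{5}$$
Then $\hat P_j(\delta)=p_j+O(\delta)$. On a fixed neighborhood of $[1,2]$ we have, in $C^1$,
$$-\hat P_j'(\delta\xi)/(2\delta)\longrightarrow p_j(N-j+\xi-1)/N.\tag{6}$$

Choose a small $\tau>0$ and smooth odd functions $S_j^0$ on $\mathbb R$, independent of $\delta$, with the following properties.

- $S_j^0$ equals the limit in (6) on $[1-\tau,2+\tau]$, and equals $\theta a_j\xi$ for large $\xi$.
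- For $j<N$, $(S_j^0)'>0$ everywhere.
- $S_N^0<0$ on $(0,1)$, $(S_N^0)'(0)<0$, and $(S_N^0)'>0$ on $[1-\tau,\infty)$.
- $\sum_j(S_j^0)'>0$ everywhere.

To do so, first choose the functions with $j<N$, whose prescribed values at $1$ are positive. Their derivatives have a positive lower bound. Since $S_N^0(1-\tau)=-p_N\tau/N$, decreasing $\tau$ lets us make the negative part of $(S_N^0)'$ smaller than this bound.

Using a fixed cutoff supported in $(1-\tau,2+\tau)$, and its mirror image, modify $S_j^0$ to a smooth odd function $S_j$ that equals the left side of (6) on $[1,2]$. Then $S_j-S_j^0\to0$ in $C^1$. Hence each $T_j=S_1+\dots+S_j$ has derivative bounded below by a positive constant. Since $a_1+\dots+a_j=2y_j$, the odd functions
$$R_j(\xi)=T_j(\xi)-2\theta y_j\xi$$
are uniformly bounded and supported in a fixed compact set.

**Step 3: the interest function.** Let $r=\frac14\min_j(y_j-y_{j-1})$. Fix two families of smooth functions.

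- For $j\le N$, $\omega_j$ is supported in $(y_{j-1}+r,y_j-r)$ and has integral $1/2$.
- For $j<N$, $\chi_j$ is supported in $(y_{j-1}+r,y_{j+1}-r)$, equals $1$ on $[y_j-r,y_j+r]$, and has integral zero on each side of $y_j$.

Put
$$f(t)=F_0(t)-\delta\sum_{j\le N}R_j\Big(\frac{t-y_j}{\delta}\Big)+\sum_{j\le N}\nu_j\omega_j(t)+\sum_{j<N}\lambda_j\chi_j(t).$$
The demand $P_j=F*1_{A_j}$ satisfies
$$P_j'(x)=[F(y_j+x)-F(y_j-x)]-[F(y_{j-1}+x)-F(y_{j-1}-x)].\tag{7}$$
For $|x|\le r$, the first bracket equals $-2\delta T_j(x/\delta)$. Therefore
$$P_j'(x)=-2\delta S_j(x/\delta)\qquad(|x|\le r).\tag{8}$$
Also $P_j(0)=p_j+\nu_j+O(\delta^2)$, where the error term does not depend on the $\nu_i$ or the $\lambda_i$. Choose $\nu_j=O(\delta)$ so that $P_j(\delta)=\hat P_j(\delta)$. Then $P_j=\hat P_j$ on $[\delta,2\delta]$.

**Step 4: the consumers.** We have $u_j=F*Q_j-c|B_j|$, where
$$Q_j(x)=\frac{w_{j-1}-w_j}{\delta}\,G(Z_j(|x|)-|x|)\qquad(\delta\le|x|\le2\delta)$$
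and $Q_j=0$ elsewhere. Uniformly for $\xi\in[1,2]$,
$$N(Q_j-Q_{j+1})(\delta\xi)=\ell_j-\ell_{j+1}-\frac{2(N-j)+2\xi-3}{N^2}+o(1).$$
This is positive, because (3) gives $\ell_j-\ell_{j+1}\ge4(N-j)/N^2$.

The equation $u_j(y_j)=u_{j+1}(y_j)$ says that the average of $F(y_j-x)$ with weight $Q_j-Q_{j+1}$ equals
$$\frac{c(\ell_j-\ell_{j+1})}{\ell_j-\ell_{j+1}-2(N-j)/N^2+o(1)}=F_0(y_j)+o(1),$$
where we used (3). That average is $F_0(y_j)+\lambda_j+O(\delta)$, with an error term independent of the $\lambda_i$. So the equation holds for some $\lambda_j=o(1)$, which we now fix.

The function $f$ now satisfies Assumption 1. It equals $F_0$ on $[0,r]$ and tends uniformly to $F_0$. On the support of the $j$th rescaled term, $f'=-T_j'+O(\delta)<0$. Elsewhere on $[r,L]$, $f'=F_0'+o(1)<0$. All utilities are positive, since $GF\ge3/4-o(1)$.

For $0<y\le1$,
$$(u_j-u_{j+1})'(y)=\int_\delta^{2\delta}(Q_j-Q_{j+1})(x)\,[F'(y-x)+F'(y+x)]\,dx<0 .$$
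Indeed, the bracket is negative if $y\ge x$, and equals $-4\theta y$ if $y<x$. This proves the first half of (2).

**Step 5: the producers.** By symmetry, take $z\ge0$. A negative topic is no better than its mirror image, and is strictly worse if $z>0$. So take $x\ge0$.

By (7) and (8), there is a constant $M$ with $P_j'(x)\le-\theta a_jx$ on $[M\delta,1]$. Since $G'=O(\delta)$, after enlarging $M$ the payoff $v_j(z,x)$ is strictly decreasing in $x$ on this interval. For $x=\delta\xi$ with $0\le\xi\le M$, its derivative has the sign of
$$\frac{(z-x)P_j(x)}{G(z-x)}-S_j(\xi).\tag{9}$$
The first term has $\xi$-derivative $O(\delta)$. Thus (9) is strictly decreasing on $[0,M]$ if $j<N$, and on $[1-\tau,M]$ if $j=N$. For $j=N$ and $0<\xi\le1-\tau$, (9) is positive: its first term is at least $-4\delta\xi$, while $S_N(\xi)\le-\kappa\xi$ for a fixed $\kappa>0$.

If $z=Z_j(x_0)$ with $x_0\in[\delta,2\delta]$, then (9) vanishes at $x_0$ by (4). So the prescribed topic is the unique best non-negative topic for $z$ in community $j$.

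Finally, $V_j$ is Lipschitz and all maximizing topics are $O(\delta)$. The envelope formula gives $V_j'(z)=-2\delta(p_jz+o(1))$ almost everywhere on $[0,1]$, uniformly in $z$. By (5), $V_j(w_j)=V_{j+1}(w_j)$. Hence
$$(V_j-V_{j+1})(z)=\delta(z-w_j)\big[(p_{j+1}-p_j)(z+w_j)+o(1)\big].$$
The bracket is positive, since $w_j\ge1/N-o(1)$ for $j<N$. This proves the second half of (2), and Lemma 1 completes the proof. ∎

## C Proof of Proposition 3

For any symmetric set $A\subseteq I$ and any $x\in I$,
$$(F*1_A)(x)=\cos(\omega x)\int_AF .$$
So in any ring structure all demands are proportional to $P_0$, and the best topic of producer $z$ in every community is $x^*(z)$. Let every producer use this topic.

Put $\psi(z)=G(z-x^*(z))\cos(\omega x^*(z))$. This function is even and is at least $G(z)$. It is strictly decreasing on $[0,h]$, because the envelope formula and Lemma 2 give $\psi'(z)=G'(z-x^*)\cos(\omega x^*)<0$ for $z>0$. By symmetry,
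$$u_j(y)=|B_j|\big(F(y)\bar\psi_j-c\big),\qquad V_j(z)=|A_j|\big(\bar F_j\psi(z)-c\big),$$
where $\bar F_j$ is the mean of $F$ on $A_j$ and $\bar\psi_j$ is the mean of $\psi$ on $B_j$. Both expressions in parentheses are at least $k_0$.

The size vectors $(|A_j|)$ and $(|B_j|)$ range over two simplices, each with coordinate sum $2h$. The means extend continuously to degenerate rings. Map a pair of size vectors to the pair of positive vectors $(a_j')$, $(b_j')$, each with sum $2h$, defined by
$$\frac{a_{j+1}'}{a_j'}=\frac{\bar F_j\psi(w_j)-c}{\bar F_{j+1}\psi(w_j)-c},\qquad \frac{b_{j+1}'}{b_j'}=\frac{F(y_j)\bar\psi_j-c}{F(y_j)\bar\psi_{j+1}-c}.$$
This map is continuous, so it has a fixed point by Brouwer's theorem.

At the fixed point all rings have positive size, $u_j(y_j)=u_{j+1}(y_j)$, and $V_j(w_j)=V_{j+1}(w_j)$. Since $\bar F_j>\bar F_{j+1}$ and $\bar\psi_j<\bar\psi_{j+1}$, we have $|A_j|<|A_{j+1}|$ and $|B_j|>|B_{j+1}|$. The indifference conditions give
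$$(u_j-u_{j+1})(y)=c\,(|B_j|-|B_{j+1}|)\Big(\frac{F(y)}{F(y_j)}-1\Big),$$
$$(V_j-V_{j+1})(z)=c\,(|A_j|-|A_{j+1}|)\Big(\frac{\psi(z)}{\psi(w_j)}-1\Big).$$
These identities imply (2). Lemmas 1 and 2 complete the proof. ∎

## D Proof of the Lower Bounds in Proposition 4

From now on the cells are short. The letters $C,\kappa,\gamma,\Gamma$ denote positive constants that may change from line to line. They do not depend on the equilibrium or on the number of pieces. Let $J=x^*(I)$, an interval of positive length.

### D.1 Equilibria Close to the Baseline

Consider the local game with two communities, $+$ and $-$. Since $GF-c\ge k_0$, all agents spend their whole budgets. Describe the consumers by a function $s:I\to[-1,1]$, with $\alpha_\pm=(1\pm s)/2$. Describe the producers by a measure $\mu$ on triples $(z,x,i)\in I\times I\times\{+,-\}$ whose $z$-marginal is Lebesgue measure.

Let $v_0(z,x)=G(z-x)P_0(x)-2hc$ be the baseline payoff, so that $v_++v_-=v_0$. Put $W_0=\int_Iv_0(z,x^*(z))\,dz>0$ and define
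$$W(s,\mu)=2\int v_i(z,x)\,d\mu-W_0=2\int_I(\alpha_+u_++\alpha_-u_-)\,dy-W_0,$$
$$\Phi(s)=\max_\mu W(s,\mu),\qquad D=\frac1{2h}\int(x-x^*(z))^2\,d\mu .$$
If each of $s$ and $\mu$ maximizes $W$ given the other, then almost every agent uses best options. Correcting a null set of agents then gives a local equilibrium.

If $\int s=0$, then $2v_\pm=v_0\pm G(z-x)(F*s)(x)$. It follows that
$$g(2h)\int_J|F*s|\ \le\ \Phi(s)\ \le\ 2h\sup_I|F*s| .\tag{10}$$
For the left inequality, let each producer use $x^*(z)$ in the better community, and recall that $(x^*)'<1$.

For $q\ge1$, let $\varphi_q$ be the supremum of $\Phi(s)$ over all $s$ orthogonal to the polynomials of degree less than $q$. By (10),
$$\varphi_q\le4h^2\min_{\deg p<q}\ \sup_{[-2h,2h]}|F-p|,\tag{11}$$
and the right side tends to $0$ as $q\to\infty$.

**Lemma 3.** *Let $E$ be a $(q+1)$-dimensional subspace of the even functions in $L^\infty(I)$, and let $a=\min\{\Phi(s):s\in E,\ \|s\|_\infty=1\}$. There is an even local equilibrium $(s,\mu)$ with $a\le\Phi(s)\le\varphi_q$.*

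*Proof.* For $\tau>0$ we define smoothed best responses. Let $Ms$ be the measure in which each producer $z$ chooses $(x,i)$ with density proportional to $\exp(v_i(z,x)/\tau)$. Let $S\mu=\tanh((u_+-u_-)/\tau)$.

The payoffs are uniformly bounded and uniformly Lipschitz. So, given an integer $t$, we can choose $\tau$ such that for all $s$ and $\mu$,
$$W(s,Ms)\ge\Phi(s)-t^{-2},\qquad W(S\mu,\mu)\ge\max_{s'}W(s',\mu)-t^{-2}.$$
The map $T=SM$ is continuous in the supremum norm and preserves evenness. Exchanging the two communities shows that $T(-s)=-T(s)$.

By the Borsuk–Ulam theorem, a continuous odd map from a $q$-sphere to $\mathbb R^q$ has a zero. Hence there is $s_0$ in the unit sphere of $E$ such that the first $q$ moments of $T^ts_0$ vanish. Put $s_r=T^rs_0$. Then $\Phi(s_0)\ge a$ and $\Phi(s_t)\le\varphi_q$.

Let $\eta_r=\max_{s'}W(s',Ms_r)-W(s_r,Ms_r)\ge0$. Then
$$\Phi(s_{r+1})\ge W(s_{r+1},Ms_r)\ge\Phi(s_r)+\eta_r-2t^{-2}.$$
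Summing gives two conclusions. All the values $\Phi(s_r)$, $0\le r\le t$, lie in $[a-2/t,\ \varphi_q+2/t]$. Also, some $r<t$ has $\eta_r\le(\varphi_q-a+2/t)/t$.

For each $t$ take this pair $(s_r,Ms_r)$, and pass to a weak* convergent subsequence as $t\to\infty$. The payoff kernel is continuous on a compact set, so $u_\pm$ and $v_\pm$ converge uniformly along the subsequence. Hence $W$, $\Phi$ and $\max_{s'}W(s',\cdot)$ all pass to the limit. The limit is an even pair of mutual best responses with $a\le\Phi\le\varphi_q$. ∎

The next lemma lets us use both bounds in Lemma 3. The upper bound keeps the content close to the baseline. The lower bound will limit the number of pieces.

**Lemma 4.** *If $F$ is analytic near $[-2h,2h]$, every local equilibrium $(s,\mu)$ satisfies*
$$\kappa D\le\Phi(s)\le\int_I|u_+-u_-| .$$

*Proof.* Here $F''\le-\kappa$ on $[-2h,2h]$. So $(\log P_i)''\le P_i''/P_i\le-\kappa$ for any community with a positive audience size.

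Let $(i,x)$ be a best option of $z$, and write $x^*=x^*(z)$. One of the audiences has size at least $h$, so $G(z-x)P_i(x)\ge v_i(z,x)\ge k_0h$. Strong log-concavity then gives
$$v_i(z,x)-v_i(z,x^*)\ge k_0h\big(1-e^{-\kappa(x-x^*)^2/2}\big)\ge\kappa'(x-x^*)^2 .$$
Also $v_i(z,x)\ge v_{-i}(z,x^*)$. Adding the two inequalities gives
$$2v_i(z,x)\ge v_0(z,x^*)+\kappa'(x-x^*)^2 .$$
Integrating against $\mu$ proves the first claim.

Since consumers choose best options,
$$\Phi(s)=\int_I|u_+-u_-|+\int_I(u_++u_-)-W_0 .$$
The second claim follows from $\int_I(u_++u_-)=\int v_0\,d\mu\le W_0$. ∎

Finally, we relate $D$ to testing. By convexity, the Kullback–Leibler divergence of one observation under a split from one under the baseline is at most $D/(2\sigma^2)$. A successful test requires total variation distance at least $1/3$. By Pinsker's inequality, every split with at most $m$ pieces therefore gives
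$$n(m)\ge\frac{4\sigma^2}{9D}.\tag{12}$$

### D.2 Analytic Interests

We prove part (b). Consider the linear map $s\mapsto(F*s)|_J$ on bounded even functions with integral zero.

*Suppose it has infinite rank.* For each $q$, choose a $(q+1)$-dimensional space $E$ on which it is injective. By (10) and Lemma 3, there is an even local equilibrium with $0<\Phi\le\varphi_q$.

The function $\Delta=u_+-u_-$ extends holomorphically to a fixed bounded, simply connected neighborhood of $I$, with a bound independent of the equilibrium. If $\Delta$ has $\ell$ distinct zeros in $I$, then
$$\sup_I|\Delta|\le Ce^{-\gamma\ell}.$$
To see this, map the neighborhood conformally onto the unit disc and divide by the $\ell$ Blaschke factors. On the compact image of $I$, each factor has modulus at most some fixed $e^{-\gamma}<1$.

By Lemma 4, $\Phi\le Ce^{-\gamma\ell}$. Thus $\Delta$ has fewer than
$$m:=1+\lfloor\gamma^{-1}\log(C/\Phi)\rfloor$$
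zeros in $I$. Away from them $s=\operatorname{sign}\Delta$, and we assign the finitely many indifferent consumers to either community. For large $q$, both audiences have positive measure, since $\Phi(\pm1)=W_0>\varphi_q$.

By Lemma 1 we obtain a split with at most $m$ pieces, and by Lemma 4 it has $D\le Ce^{-\gamma m}$. As $q\to\infty$ we have $\Phi\to0$, so $m\to\infty$. Now (12) proves (b).

*Suppose it has finite rank.* Then finitely many integral conditions on an even function $s$, including $\int s=0$, force $F*s=0$ on $J$. By analyticity they force $F*s=0$ on $I$.

The Hobby–Rice theorem [8] states that for any $r$ integrable functions on an interval, some $\pm1$-valued function with at most $r$ sign changes is orthogonal to all of them. Apply it on $[0,h]$ to these conditions, and extend the result evenly. Then $v_+=v_-=v_0/2$. Let each producer divide its effort equally between the two communities, on the topic $x^*(z)$. Then $u_+=u_-$. This is a split with finitely many pieces and $D=0$, so $n(m)=\infty$ for all large $m$. ∎

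### D.3 Gaussian Interests

We need two analytic estimates. Put $R=h+1$.

**Lemma 5.** *Let $H$ be entire with $|H|\le M$ on the disc $|x|\le5R$. Suppose $|H|\le\eta$ on a subset of $I$ of measure at least $\kappa$. Then $|H|\le C\eta^\vartheta$ on $|x|\le R$, where $C,\vartheta>0$ depend only on $h,\kappa,M$.*

*Proof.* For any $r\ge1$, choose points $x_1<\dots<x_r$ in the closure of the subset with $|x_i-x_j|\ge|i-j|\kappa/r$. On $|x|\le R$, the Lagrange interpolant of $H$ at these points has modulus at most
$$\eta\sum_{i=1}^r\frac{(2Rr/\kappa)^{r-1}}{(i-1)!\,(r-i)!}\le A^r\eta$$
for a constant $A>1$. Hermite's remainder formula on the circle of radius $5R$ bounds the interpolation error by $2M2^{-r}$. For $0<\eta<1$, take $r=\lceil\log(1/\eta)/\log(2A)\rceil$. The remaining cases are immediate. ∎

**Lemma 6.** *Let $F(t)=e^{-t^2}$ and $m\ge2$. If $s:I\to[-1,1]$ has at most $m$ sign changes and $\int|s|\ge\kappa/m$, then $\int_J|F*s|\ge m^{-\Gamma m}$, where $\Gamma$ depends only on $h,\kappa,J$.*

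*Proof.* Let $p$ be the monic polynomial with simple roots at the sign changes of $s$, so that $sp$ has constant sign. Removing the intervals of radius $\kappa/(4m^2)$ about the roots removes at most half of $\int|s|$. Hence
$$\Big|\int s(y)e^{-y^2}p(y)\,dy\Big|\ge m^{-\Gamma m}.$$
The absolute values of the coefficients of $p$ sum to at most $(1+h)^m$. So some moment $M_k=\int s(y)e^{-y^2}y^k\,dy$ with $k\le m$ has $|M_k|\ge m^{-\Gamma m}$.

The entire function
$$H(x)=e^{x^2}(F*s)(x)=\int s(y)e^{-y^2}e^{2xy}\,dy$$
has $k$th Taylor coefficient $2^kM_k/k!$. Cauchy's estimate gives $\sup_{|x|\le1}|H|\ge m^{-\Gamma m}$. On the other hand, $H$ is bounded on $|x|\le5R$ independently of $s$. By Markov's inequality, $|H|\le C\int_J|F*s|$ on half of $J$. Lemma 5 now gives the claim. ∎

We now prove the lower bound in (c). Cauchy's estimate on a circle of radius $\sqrt r$ gives
$$\sup_{\mathbb R}|F^{(r)}|/r!\le(e/\sqrt r)^r\qquad(r\ge1).\tag{13}$$
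By Taylor's theorem and (11), $\varphi_q\le q^{-q/3}$ for large $q$.

Let $E$ consist of the even functions with integral zero that are constant on each of $q+2$ equal subintervals of $[0,h]$. This space has dimension $q+1$. A function on its unit sphere has at most $2q+2$ sign changes and satisfies $\int|s|\ge2h/(q+2)$. By (10) and Lemmas 3 and 6, there is an even local equilibrium with
$$q^{-\Gamma q}\le\Phi\le q^{-q/3}.\tag{14}$$

Suppose $\Delta=u_+-u_-$ has $\ell\ge1$ distinct zeros in $I$. The interpolation error formula, (13) and Lemma 4 give
$$\Phi\le2h\cdot(2h)^\ell\,\frac{\sup_I|\Delta^{(\ell)}|}{\ell!}\le4h^2\Big(\frac{2he}{\sqrt\ell}\Big)^\ell .$$
Comparing with (14) shows that $\ell\le C_0q$ for a constant $C_0$. As in Section D.2, we obtain a split with at most $C_0q+1$ pieces. By Lemma 4 and (14), it has $D\le Cq^{-q/3}$.

Given a large $m$, take $q=\lfloor(m-1)/C_0\rfloor$. Then (12) gives $n(m)\ge m^{\gamma m}$. ∎

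## E Proof of the Upper Bounds in Proposition 4

Let $X$ be the noisy topic of an item with author $z$. By Lemma 1(i), all true topics lie in $I$. So the statistic $(X-x^*(z))^2$ has bounded variance. Its mean is $\sigma^2$ under the baseline and $\sigma^2+D$ under a split.

Suppose every split with at most $m$ pieces has $D\ge D_m>0$. Compare the sample mean of the statistic with $\sigma^2+D_m/2$. Chebyshev's inequality gives
$$n(m)\le\lceil C/D_m^2\rceil.\tag{15}$$
It remains to bound $D$ from below.

Consider a split with audiences $A_+$ and $A_-$. Both communities have producers, since otherwise one audience would leave. A producer in community $+$ earns at most $|A_+|$ per unit, and could earn at least $k_0|A_-|$ in the other community. The same holds with the signs exchanged. The larger audience has size at least $h$, so
$$|A_+|,\ |A_-|\ge k_0h.\tag{16}$$

We may assume that community $+$ receives at least half of the production. Let $x_+(z)$ be the best topic of $z$ in that community. By Markov's inequality, $|x_+(z)-x^*(z)|\le2\sqrt D$ on a set of producers of measure at least $h/2$.

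Put $\Lambda=(\log P_+)'-(\log P_0)'$. Away from the endpoints of the pieces,
$$P_+''(x)=2f'(0)\,1_{A_+}(x)+\int_{A_+}f''(|x-y|)\,dy.\tag{17}$$
By (16) and (17), the function $x\mapsto\partial_x\log(G(z-x)P_+(x))$ has a Lipschitz constant independent of $z$ and of the split. By Lemma 2, it vanishes at $x_+(z)$ and equals $\Lambda(x^*(z))$ at $x^*(z)$. Since $(x^*)'$ is bounded below by a positive constant, we conclude that
$$|\Lambda|\le C\sqrt D\quad\text{on a subset of $I$ of measure at least }\kappa.\tag{18}$$

**Part (a).** By (17) and the same formula for $P_0$,
$$\Lambda'=2f'(0)\Big(\frac{1_{A_+}}{P_+}-\frac1{P_0}\Big)+O(1),$$
where the error is bounded independently of $h$ and of the split. On $A_-$, the expression in parentheses is at most $-1/(2h)$. On $A_+$, it equals $P_-/(P_+P_0)$, which is at least $ck_0/(4h)$ by (16).

As $h\to0$, $k_0$ tends to $f(0)g(0)-c>0$. So for small $h$, the derivative $\Lambda'$ has constant sign and modulus at least one on each piece. The set $\{|\Lambda|\le t\}$ then has measure at most $2mt$. By (18), $D\ge\kappa/m^2$, and (15) gives $n(m)\le\Gamma m^4$.

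**Part (c).** The function $H=P_+'P_0-P_+P_0'$ is entire and is uniformly bounded on $|x|\le5R$. On $I$ it equals $P_+P_0\Lambda$. By (18) and Lemma 5, $|H|\le CD^{\vartheta/2}$ on $I$.

Let $\lambda=P_+(0)/P_0(0)\in(0,1)$ and $s=1_{A_+}-\lambda1_I$. Integrating $(P_+/P_0)'=H/P_0^2$ gives
$$\sup_I|F*s|\le CD^{\vartheta/2}.$$
The function $s$ has fewer than $m$ sign changes, and $\int|s|\ge k_0h$ by (16). Lemma 6 therefore gives $D\ge m^{-\Gamma m}$. By (15), $n(m)\le m^{\Gamma m}$ after increasing $\Gamma$. ∎
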